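# Sharp rates and oracle variable selection for longitudinal quantile regression with randomly replaced covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sparse quantile regression for $N$ subjects when a fraction at most $\varepsilon<1$ of the covariate vectors is replaced, independently of the data, by values from an arbitrary distribution. The responses are kept. The clean covariates have Gaussian-type projections, and the errors may be heteroscedastic, skewed, heavy-tailed and correlated. With $s$ active covariates among $p$, put $\rho=(1-\varepsilon)^{-1}\{s\log(\mathrm ep/s)/N\}^{1/2}$. If single visits can be replaced, the minimax rate for the direction of the slope vector is $\sqrt\rho$, and its length cannot be estimated at any polynomial rate. If whole subjects are replaced and the regression index varies between two visits, the minimax rate for all coefficients is $\rho$. The lower bounds hold for $\varepsilon$ bounded away from zero. Both rates are attained in polynomial time up to logarithmic factors. In the second case, for fixed $s$, a rank-one correction of the working precision matrix gives the oracle property at every $\varepsilon<1$.

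**KEYWORDS** Contaminated covariates; estimating equations; minimax rate; quantile regression; variable selection

## 1. Introduction

Quantile regression (QR), introduced by Koenker and Bassett [1], needs neither moments nor homoscedastic errors. Belloni and Chernozhukov [2] developed its sparse high-dimensional theory. For longitudinal data, Jung [3] improved efficiency through the correlation of the residual signs, and Fu and Wang [4] modelled this correlation by Gaussian copulas. These methods require correctly recorded covariates.

Fu et al. [5] sought an estimator that is sparse, efficient and also robust to contaminated covariates. They added leverage weights to penalized quantile estimating equations. In their third simulation design, randomly chosen subjects have their covariates contaminated by random numbers. Their theorem does not cover that design, because it imposes the quantile restriction on the recorded covariates. Leverage weights also cannot remove the bias, since a wrong covariate inside the bulk of the data gets full weight.

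Other work limits the damage or treats a different model. Wang et al. [6] studied breakdown and bounded influence for penalized longitudinal regression. Using regression depth [7], Gao [8] showed that the minimax error under Huber contamination has a term of order $\varepsilon$, which does not vanish. Consistency at a fixed level was obtained by d'Orsi et al. [9] and Diakonikolas et al. [10] for contaminated responses with clean covariates. The closest model to ours comes from record linkage, where mismatched covariates are independent of the response. Lahiri and Larsen [11] used linkage probabilities. Slawski et al. [12] used a likelihood for the correct matches and a parametric model for the mismatch rate.

In this paper, we determine what can be learned when one conditional quantile is modelled and the law of the wrong covariates is unrestricted. Under the design and error conditions of Section 2.2, variable selection is possible at every contamination level below one. When single visits can be replaced, the direction of the slope has minimax rate $N^{-1/4}$. When whole subjects are replaced, a second visit restores the rate $N^{-1/2}$ for all coefficients. Thus repeated measurements, which [5] uses for efficiency, can also remove the contamination bias.

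Several tools are borrowed. The first estimator is the maximum score estimator of Manski [13], whose usual rate is a cube root [14,15]. The projection has the form used by Chamberlain [16] to eliminate subject-specific coefficients, and the pilot estimator uses identification at infinity [17]. The algorithm adapts the band-sampling mirror descent of Zhang et al. [18] and Zhang and Li [19]. To our knowledge, the two minimax rates, the lower-bound construction and the projected quantile equations are new.

Section 2 gives the estimators and the theorems. Section 3 calculates the cost of the projection in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Projected quantile estimating equations

There are $N$ independent and identically distributed subjects, each with a fixed number $m$ of visits. We omit the subject index. For a given $\tau\in(0,1)$, the clean data satisfy

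$$y_j=z_j^{\mathrm T}\gamma+e_j,\qquad \mathbb P(e_j\le0\mid X)=\tau,\qquad j=1,\dots,m. \tag{1}$$

Here $x_j\in\mathbb R^p$, $X=(x_1,\dots,x_m)$, $z_j=(1,x_j)$ and $\gamma=(\alpha,\beta)$. We condition on all visits, as is usual for equations that combine visits [20]. Let $Z$ have rows $z_j^{\mathrm T}$, and let $Y=(y_1,\dots,y_m)$. The direction $\theta=\beta/\|\beta\|$ determines the active set. A candidate coefficient vector is written $b=(b_0,b_*)$, with slope part $b_*$.

We observe $Y$ and $(1-B_j)x_j+B_jx_j^\dagger$, $j\le m$, where $B_j\in\{0,1\}$. Two models are considered.

- **(V) Visit-wise replacement.** The collection $(B_j,x_j^\dagger)_{j\le m}$ is independent of $(X,Y)$, and $\mathbb P(B_j=1)\le\varepsilon<1$. Its law is otherwise arbitrary and may depend on $\gamma$ and $N$.
- **(S) Subject-wise replacement.** Model (V) holds with $B_1=\dots=B_m$.

Model (S) contains the third design of [5], read as replacement. For $m=1$ the two models coincide.

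Put $\kappa=\mathbb P(B_1=0)\ge1-\varepsilon$. Throughout, $P$ and $P_N$ denote the population and sample means of a function evaluated at the **recorded** data, and $\mathbb E$ denotes its mean at the **clean** data. Estimated quantities are held fixed under $P$ and $\mathbb E$.

Let $G_j$ be the distribution function of $y_j$. Let $\hat G_j$ be its empirical version, and let $\hat q$ be the sample $\tau$-quantile of $y_1$. Contamination does not affect these. Define

$$S_j(b)=\tau-I(y_j\le z_j^{\mathrm T}b),\qquad g_j(b)=\tau-G_j(z_j^{\mathrm T}b),$$

with vectors $S(b)$ and $g(b)$, and define $\hat g(b)$ using $\hat G_j$. At a replaced visit, the conditional mean of $S_j(b)$ is $g_j(b)$. There are two ways to cancel this term.

**One visit.** Compare the response with its marginal quantile. Put $\xi=\tau-I(y_1\le\hat q)$ and

$$\hat\vartheta=(\hat\vartheta_0,\hat\theta)\in\arg\max\big\{P_N[\xi I(z_1^{\mathrm T}b>0)]:\ \|b_*\|=1,\ \|b_*\|_0\le s\big\}. \tag{2}$$

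Its target is $\vartheta=(\vartheta_0,\theta)=(\alpha-\hat q,\beta)/\|\beta\|$.

**Two visits.** Under (S), use only combinations of $S(b)$ that are orthogonal to $g(b)$. The simplest is

$$W_b=S_1(b)g_2(b)-S_2(b)g_1(b).$$

Write $\hat W_b$ for the version with $\hat g$. Since $W_b$ can give false roots, we first compute a pilot. For the constant $K$ of Section 2.2 and a large constant $L$, let $\hat\Gamma(u)$ be the sample covariance of $I(L\le\hat\theta^{\mathrm T}x_1\le L+1)$ and $I(y_1>Lu)$ in the recorded data. Set

$$\hat\lambda=\sup\{u:\hat\Gamma(u)\ge\tfrac12\hat\Gamma(1/(2K))\},\qquad \gamma^{(0)}=(\hat q,0)+\hat\lambda\hat\vartheta. \tag{3}$$

For a small constant $r_0$, define

$$\hat\gamma\in\arg\min\Big\{\sup_H\big|P_N[I_H\hat W_b]\big|:\ \|b_*\|_0\le s,\ \|b-\gamma^{(0)}\|\le r_0/2\Big\}. \tag{4}$$

Here $H$ ranges over intersections of at most five half-spaces in $X$, each involving at most $2s$ coordinates.

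**All visits.** Let $V$ be a positive definite working covariance of the signs, such as the Gaussian copula matrix of [4,5]. We replace $V^{-1}$ by

$$\Pi(g)=V^{-1}-\frac{V^{-1}gg^{\mathrm T}V^{-1}}{g^{\mathrm T}V^{-1}g},\qquad\text{so that }\Pi(g)g=0.$$

On the selected covariates, the projected quantile estimating function is

$$U(b)=P_N[A(Z,\hat g(b))S(b)],\qquad A(Z,g)=w(Z)\min\{1,g^{\mathrm T}V^{-1}g/\eta_0\}\,Z^{\mathrm T}\Lambda\Pi(g). \tag{5}$$

Here $A(Z,0)=0$, $\eta_0>0$, and $w>0$ is a leverage weight with $w(Z)\|Z\|$ bounded. The diagonal matrix $\Lambda$ holds the conditional error densities at zero. It can be omitted when these are equal across visits.

Problems (2) and (4) are combinatorial. Algorithm 1 replaces them by at most $N$ convex programs in $p+1$ variables. It uses

$$\ell=\log(Np),\qquad \bar\rho=\frac{(s\ell^3/N)^{1/2}}{1-\varepsilon},\qquad z^\circ=z_1I(\|z_1\|_\infty\le C\sqrt\ell).$$

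With $u_j=z_j^{\mathrm T}b-\hat q$ and constants $R,M,\eta$, it also uses the weight

$$\omega_b=I(-R-1\le u_2\le-R)\big\{\eta^{-3/2}I(|u_1|\le\eta)+I(M\le u_1\le M+1)\big\}. \tag{6}$$

---

**Algorithm 1** (Restarted mirror ascent)

Divide the subjects into $2k_0+3$ blocks of equal size $n$, where $k_0=\lceil2\log N\rceil$. Each computation below uses a new block.

A *stage* with input $(\phi,\mathcal K,b',r)$ runs online mirror ascent over $\mathcal K\cap\{\|b-b'\|_1\le\sqrt{2s+1}\,r\}$. At the iterate $b_i$, it uses the vector $\phi_{b_i}z^\circ$ of the $i$th subject in the block. *Pruning* sets all but the $s$ largest slopes, in absolute value, to zero.

**Step 0:** Compute $(\hat G_j,\hat q)$. Then compute the slope part $\hat\chi$ of the block mean of $\xi z^\circ$. With $\mathcal B=\{v:\|v\|\le1,\|v\|_1\le\sqrt s\}$, set

$$\mathcal K_1=\{b:|b_0|\le C,\ b_*\in\mathcal B,\ \hat\chi^{\mathrm T}b_*\ge c\max_{v\in\mathcal B}\hat\chi^{\mathrm T}v\}.$$

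**Step 1:** Start from $b'=0$ and $r=C$, and repeat the following $k_0$ times. Put $h=(r\bar\rho)^{1/3}$ and run a stage on $\mathcal K_1$ with $\phi_b=\xi I(|z_1^{\mathrm T}b|\le h)$. Replace $b'$ by the pruned average of the $b_i/\|b_{i*}\|$, and $r$ by $Ch$. Output $\hat\vartheta=b'/\|b'_*\|$.

**Step 2** (for (S) with $m\ge2$)**:** Compute (3). Start from $b'=\gamma^{(0)}$ and $r=r_0$, and repeat the following $k_0$ times. Run a stage on $\{\|b-\gamma^{(0)}\|\le r_0/2\}$ with $\phi_b=\omega_b\hat W_b$. Replace $b'$ by the pruned average of the $b_i$, and $r$ by $C(r\bar\rho)^{1/2}$. Output $\hat\gamma=b'$.

---

### 2.2. Minimax and asymptotic properties

Fix a constant $K$, sufficiently large in terms of $\tau$. The following conditions concern only the clean data.

**(A1)** Given $X$, each $e_j$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$. Also $\mathbb P(|e_j|>t\mid X)\le Kt^{-1/K}$ for $t>0$.

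**(A2)** For orthonormal $v,w\in\mathbb R^p$, the pair $(v^{\mathrm T}x_j,w^{\mathrm T}x_j)$ has a density between $K^{-1}\exp(-K\|\cdot\|^2)$ and $K\exp(-\|\cdot\|^2/K)$.

**(A3)** If $m\ge2$, then for orthonormal $v,w$ with $\|v-\theta\|\le1/K$, the triple $(v^{\mathrm T}x_1,w^{\mathrm T}x_1,v^{\mathrm T}x_2)$ has a density at least $K^{-1}\exp(-K\|\cdot\|^2)$.

**(A4)** $\|\beta\|_0\le s$ with $2\le s\le p$, $K^{-1}\le\|\beta\|\le K$ and $|\alpha|\le K$.

A1 allows Cauchy errors and any within-subject dependence. A2 and A3 hold for centred, jointly Gaussian covariates with eigenvalues bounded away from zero and infinity, but the covariate law is unknown. A3 makes the regression index vary between two visits. In A4, the lower bound on $\|\beta\|$ makes the direction meaningful.

The positive constants $c$ and $C$ may change between occurrences. They, and the tuning constants $L,R,M,\eta,r_0$, depend only on $(K,\tau,m)$. Put

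$$D=s\log(\mathrm ep/s),\qquad \rho=\frac{\sqrt{D/N}}{1-\varepsilon}.$$

**Lemma 2.1:** *Let $a$ be a bounded function. Under (V),*

$$\big|P[a(x_1)\xi]-\kappa\,\mathbb E[a(x_1)\xi]\big|\le\|a\|_\infty|G_1(\hat q)-\tau|,$$

*and the recorded covariance of $a(x_1)$ and $I(y_1>t)$ is $\kappa$ times the clean covariance. Under (S), for every $b$ and every bounded matrix function $A$ of the covariates with $Ag(b)\equiv0$,*

$$P[AS(b)]=\kappa\,\mathbb E[AS(b)].$$

*In particular, $P[a(X)W_b]=\kappa\,\mathbb E[a(X)W_b]$.*

**Lemma 2.2:** *Assume A1–A4 and $m\ge2$. The constants $R,M,\eta,r_0$ can be chosen so that, if $|G_1(\hat q)-\tau|\le\eta$ and $\|b-\gamma\|\le r_0$, then*

$$\mathbb E\big[\omega_bW_b\,z_1^{\mathrm T}(\gamma-b)\big]\ge c\|\gamma-b\|^2.$$

By Lemma 2.1, replaced subjects drop out of the population equations at every $b$. Lemma 2.2 shows that what remains determines all coefficients locally, even under unknown heteroscedasticity.

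**Theorem 2.3** (Visit-wise replacement)**:** *Consider all laws satisfying (1), A1–A4 and (V), with $m\ge1$ and $\rho\le c$.*

*(a) For $1\le t\le c/\rho$, estimator (2) satisfies $\|\hat\theta-\theta\|\le C\sqrt{t\rho}$ with probability at least $1-\exp(-t^2D)$.*

*(b) If $\varepsilon\ge1/K$, then, with infima over all estimators and suprema over these laws,*

$$\inf_{\check\theta}\sup\mathbb P\big(\|\check\theta-\theta\|\ge c\sqrt\rho\big)\ge c,\qquad \inf_{\check\lambda}\sup\mathbb P\big(\big|\check\lambda-\|\beta\|\big|\ge c(\log N)^{-3/2}\big)\ge c.$$

**Theorem 2.4** (Subject-wise replacement)**:** *Consider all laws satisfying (1), A1–A4 and (S), with $m\ge2$ and $\rho\le c$.*

*(a) For $1\le t\le c/\rho$, estimator (4) satisfies $\|\hat\gamma-\gamma\|\le Ct\rho$ with probability at least $1-\exp(-t^2D)$.*

*(b) If $\varepsilon\ge1/K$, then $\inf_{\check\gamma}\sup\mathbb P(\|\check\gamma-\gamma\|\ge c\rho)\ge c$.*

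**Theorem 2.5** (Computation)**:** *Assume (1), A1–A4 and $\bar\rho\le c$. Under (V), Step 1 of Algorithm 1 gives $\|\hat\theta-\theta\|\le C\sqrt{\bar\rho}$. Under (S) with $m\ge2$, Step 2 gives $\|\hat\gamma-\gamma\|\le C\bar\rho$. Each statement holds with probability at least $1-1/N$.*

Estimators (2) and (4) do not use $\varepsilon$, and the theorems allow $\varepsilon\to1$. Thresholding an estimator at its error bound recovers the active set whenever the nonzero coordinates exceed twice that bound. For bounded $s$, $p\ge3$ and $\varepsilon\ge1/K$, the resulting signal sizes $\sqrt\rho$ and $\rho$ are also necessary in order, as shown in the Appendix.

For the oracle property, let $N\to\infty$ with $\log p=o(N)$. Keep fixed $s$, $\varepsilon$, the intercept, the nonzero slopes, and the joint law of $Y$, $B_1$ and the active coordinates of the $x_j$ and $x_j^\dagger$. Put $\delta_N=\sqrt\rho$ and select the covariates whose slopes in (4) exceed $\delta_N$ in absolute value. Let $\tilde\gamma$ minimize $\|U(b)\|$ in the selected model, within distance $\delta_N$ of the corresponding part of $\hat\gamma$. If $\log^3p=o(N)$, Algorithm 1 and $\delta_N=\sqrt{\bar\rho}$ may be used instead.

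In the next theorem, $Z$ and $\gamma$ contain only the intercept and active coordinates. Let $Q$ be the law of the recorded $Z$ given $B_1=1$.

**Theorem 2.6** (Oracle property)**:** *In this setting, assume (1), A1–A4, (S) and $m\ge2$. Suppose that the density $f_j(\cdot\mid Z)$ of $e_j$ is continuous at zero, and put $\Lambda=\operatorname{diag}\{f_j(0\mid Z)\}$. Let $A(Z,g)$ be bounded and uniformly Lipschitz in $g\in[-1,1]^m$, with $A(Z,g)g=0$. Write $A_0=A(Z,g(\gamma))$, and suppose that $J=\kappa\,\mathbb E[A_0\Lambda Z]$ is nonsingular. The choice (5) meets these requirements.*

*(a) The selected model is correct with probability tending to one, and*

$$\sqrt N(\tilde\gamma-\gamma)\to N\big(0,\ J^{-1}P[\psi\psi^{\mathrm T}]J^{-\mathrm T}\big),\qquad \psi=A_0S(\gamma)-(1-\kappa)\int A_0S(\gamma)\,dQ(Z),$$

*where $Y$ is held fixed in the integral.*

*(b) If $\kappa=1$ and $\operatorname{Cov}\{S(\gamma)\mid Z\}=V$, this covariance is at least $\mathcal I^{-1}$ for every such $A$, where $\mathcal I=\mathbb E[Z^{\mathrm T}\Lambda\Pi(g(\gamma))\Lambda Z]$. For (5), it tends to $\mathcal I^{-1}$ as $w\uparrow1$ and $\eta_0\downarrow0$.*

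Taking $Q$ to be a point mass shows that $A_0S(\gamma)$ is unbiased under every contamination only if $A_0g(\gamma)\equiv0$. Part (b) therefore gives the exact cost of this protection at the clean model, among equations linear in the signs.

## 3. An example

Let the $x_j$ be independent $N(0,\Sigma)$ vectors. Let the errors be independent of $X$, with equal margins and an exchangeable Gaussian copula of positive correlation. For an active slope direction $v$ with $v^{\mathrm T}\Sigma\beta=0$, the variables $v^{\mathrm T}x_j$ are centred and independent of $g(\gamma)$. These directions therefore form a diagonal block of $\mathcal I$, proportional to $\mathbb E\operatorname{tr}\Pi$. Moreover,

$$\operatorname{tr}\Pi\ge\operatorname{tr}V^{-1}-\lambda_{\max}(V^{-1})\ge\frac{m-2}{m-1}\operatorname{tr}V^{-1}.$$

Take $m=4$, $\tau=1/2$ and copula correlation $0.9$. The sign correlation is $(2/\pi)\arcsin0.9\approx0.713$. In common units, the clean-data precision in these directions is $4$ under working independence, $10.77$ for the optimal unprotected equations, and at least $7.28$ for $\mathcal I$. Hence a substantial gain from the correlation remains after projection.

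## 4. Conclusions

Under A1–A4, independent replacement of covariates does not prevent variable selection at any level below one. The pattern of replacement decides the minimax rate: $\sqrt\rho$ for the direction under (V), and $\rho$ for all coefficients under (S) with two visits.

The results do not cover replacements that depend on the realized responses, or additive measurement error. Efficiency is established only in the sense of Theorem 2.6(b). The tuning constants depend on $K$ and have not been optimized, and no numerical study is reported. In particular, the pilot uses the tail of the design and may need a large sample.

## Appendix

By A1, A2 and A4, each $G_j$ is $K$-Lipschitz and the laws of the $y_j$ are uniformly tight. Hence $|\hat q|+\|\vartheta\|\le C$ whenever $|G_1(\hat q)-\tau|\le\min(\tau,1-\tau)/2$.

Let $\Delta$ be the supremum of $|P_N-P|$ over intersections of at most seven half-spaces in $(X,Y)$, each involving at most $2s+1$ coordinates. Counting supports and applying Sauer's lemma bounds the VC dimension of this class by $CD$. The VC maximal inequality [21] and the bounded differences inequality give

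$$\mathbb P\big(\Delta>Ct\sqrt{D/N}\big)\le\exp(-t^2D),\qquad t\ge1. \tag{7}$$

Both $\|\hat G_j-G_j\|_\infty$ and $|G_1(\hat q)-\tau|$ are at most $\Delta$. Write $\rho'=\Delta/\kappa$. Outside the event in (7), $\Delta\le\rho'\le Ct\rho$.

**Proof of Lemma 2.1:** The clean data are independent of the contamination variables. The event $B_1=0$ therefore contributes $\kappa$ times the clean mean. Given $B_1=1$ and the replacement covariates, $y_j$ has law $G_j$. Thus

$$P[a(x_1)\{G_1(t)-I(y_1\le t)\}]=\kappa\,\mathbb E[a(x_1)\{G_1(t)-I(y_1\le t)\}],$$

which is the covariance identity. On $B_1=1$, the conditional mean of $\xi$ is $\tau-G_1(\hat q)$, which gives the inequality. Under (S), the conditional mean of $AS(b)$ on that event is $Ag(b)=0$. ∎

**Proof of Lemma 2.2:** Choose $R$ so that $G_2(\hat q-R)\le\tau/2$. Then $g_2\ge\tau/2$ wherever $\omega_b\ne0$.

Put $d_j=z_j^{\mathrm T}(\gamma-b)$ and $\mu_j=\mathbb E\{S_j(b)\mid X\}$. By A1,

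$$|\mu_j|\le K|d_j|,\qquad \mu_jd_j\ge\max\{0,\ d_j^2/K-|d_j|^3\}.$$

Young's inequality then gives, wherever $\omega_b\neq0$,

$$d_1\mathbb E(W_b\mid X)=g_2\mu_1d_1-g_1\mu_2d_1\ge c_1d_1^2-C_1g_1^2d_2^2-|d_1|^3. \tag{8}$$

Write $\beta-b_*=ab_*+a_1w$, where $w$ is a unit vector orthogonal to $b_*$. Then

$$d_j=au_j+d_j^\perp,\qquad d_j^\perp=a_0+a_1w^{\mathrm T}x_j,\qquad a_0=\alpha-b_0-a(b_0-\hat q).$$

Put $\sigma^2=a_0^2+a_1^2$. For small $r_0$, we have $a^2+\sigma^2\asymp\|\gamma-b\|^2$, and A3 applies to $b_*/\|b_*\|$ and $w$. By A2, $\mathbb E(d_j^\perp)^2\le C\sigma^2$. We bound the two quadratic terms in (8) on each region in (6).

On the region with $u_1\in[M,M+1]$, they are at least

$$a^2\{c_1M^2/2-2C_1(R+1)^2\}-c_1(d_1^\perp)^2-2C_1(d_2^\perp)^2.$$

Choose $M$ so that the term in braces is at least one. By A3 this region has probability at least some $c_2>0$. It therefore contributes at least $c_2a^2-C\sigma^2$.

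On the region with $|u_1|\le\eta$, we have $|g_1|\le(K+1)\eta$ and $d_1^2\ge(d_1^\perp)^2/2-a^2\eta^2$. Restricting to $|w^{\mathrm T}x_1|\le1$ and using A3 shows that the integral of $(d_1^\perp)^2$ over this region is at least $c\eta\sigma^2$. With its weight $\eta^{-3/2}$, the region contributes at least $c\eta^{-1/2}\sigma^2-C\eta^{1/2}(a^2+\sigma^2)$.

The required mean is therefore at least

$$c_2a^2+(c\eta^{-1/2}-C)\sigma^2-C\eta^{1/2}(a^2+\sigma^2)-C\eta^{-3/2}\|\gamma-b\|^3,$$

with constants independent of $\eta$. Choose $\eta$ small, and then $r_0$ small. ∎

**Proof of Theorem 2.3(a):** Put $\zeta=z_1^{\mathrm T}\vartheta$ and $\mu=\mathbb E(\xi\mid x_1)$. The event $y_1\le\hat q$ equals $e_1\le-\|\beta\|\zeta$. By A1,

$$\mu\zeta\ge0,\qquad c\min(1,|\zeta|)\le|\mu|\le C|\zeta|. \tag{9}$$

Let $\mathcal D$ be the symmetric difference of $\{\zeta>0\}$ and $\{z_1^{\mathrm T}\hat\vartheta>0\}$. Comparing $\hat\vartheta$ with $\vartheta$ in (2) and using Lemma 2.1 gives $\mathbb E[|\mu|I_{\mathcal D}]\le C\rho'$. The density of $\zeta$ is bounded. Splitting at $|\zeta|=\sqrt{\rho'}$ therefore gives $\mathbb EI_{\mathcal D}\le C\sqrt{\rho'}$.

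Project $x_1$ on a plane containing $\theta$ and $\hat\theta$, and move the origin to $-\vartheta_0\theta$. By A2, the density on the unit disc is at least $c$. The two half-planes become

$$\{u:\theta^{\mathrm T}u>0\}\quad\text{and}\quad\{u:\hat\theta^{\mathrm T}u>a\},\qquad a=\vartheta_0\hat\theta^{\mathrm T}\theta-\hat\vartheta_0.$$

For either sign of $a$, their symmetric difference contains a sector whose angle equals the angle between $\theta$ and $\hat\theta$. Their areas inside the disc also differ by at least $c\min(1,|a|)$. Hence, for small $\rho'$,

$$\|\hat\vartheta-\vartheta\|\le C\sqrt{\rho'}. \tag{10}$$

Now apply (7). ∎

**Proof of Theorem 2.3(b):** We construct laws for one visit and take the $m$ visits to be independent copies.

*Step 1: a base law.* Let $f$ be the standard Cauchy density, shifted to have $\tau$-quantile zero, and let $F$ be its distribution function. Then

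$$|f'|\le f,\qquad f(y-u)\le2(1+u^2)f(y). \tag{11}$$

Let $\nu=N(0,I_p)$, let $\theta^{(0)}$ be the first coordinate vector, and put $u=x^{\mathrm T}\theta^{(0)}$. Define $F_0(dx,dy)=\nu(dx)f(y-u)\,dy$. Let $G$ be its response marginal, with density $f_G$ and $\tau$-quantile $q$. By (11), $f_G\asymp f$. In particular, $|G(t)-\tau|\ge c\min(1,|t-q|)$.

*Step 2: hiding a change of quantile.* Put $\Upsilon(u)=\min(1,|u-q|)/(1+u^2)$. Let $u'$ be an affine function of $x$, and let $T$ be an affine bijection of $\mathbb R^p$ with $u'\circ T=u$. Let $\mathcal E$ be a set on which $|u'-u|\le c_0\Upsilon(u)$. Define

$$k(x)=I_{\mathcal E}\,\frac{\tau-F(u'-u)}{G(u')-\tau},\qquad \bar k=\int k\,d\nu,$$

with $0/0=0$. For $c_0\le1/2$ we have $|k|\le Cc_0/(1+u^2)$. By (11), we can choose $c_0$ so that $|k|\le1/(4K)$ and $|k|f_G(y)\le f(y-u)/2$. Set

$$F_1=\{I_{\mathcal E}F_0+(k\nu)\otimes G\}+T_\#(I_{\mathcal E^c}F_0),$$

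where $T_\#$ denotes the image under $(x,y)\mapsto(Tx,y)$.

Both parts are nonnegative measures with conditional $\tau$-quantile $u'$. For the first part, this is the identity $F(u'-u)+kG(u')=\tau(1+k)$. For the second, it follows from $u'\circ T=u$. In both parts, the conditional density of $y-u'$ is within constant factors of $f$. Hence $F_1/(1+\bar k)$ satisfies (1) and A1. Its response marginal is exactly $G$.

Put $\kappa_0=(1-\varepsilon)\{1+1/(2K)\}$, so that $1-\kappa_0\ge1/(2K)$. For a probability measure $Q_0\ge\nu/2$, define

$$P_0=\kappa_0F_0+(1-\kappa_0)Q_0\otimes G,\qquad P_1=\kappa_0F_1+\{(1-\kappa_0)Q_0-\kappa_0k\nu\}\otimes G.$$

The measure in braces is nonnegative, and $\kappa_0(1+\bar k)\ge1-\varepsilon$. Thus both are recorded laws allowed by (V). The terms containing $k$ cancel, so

$$P_1-P_0=\kappa_0\{T_\#(I_{\mathcal E^c}F_0)-I_{\mathcal E^c}F_0\}. \tag{12}$$

*Step 3: the direction.* Let $\theta'$ be a unit vector with $\|\theta'-\theta^{(0)}\|=\delta\le1$. Take $u'=x^{\mathrm T}\theta'$, and let $T$ be the reflection that exchanges $\theta'$ and $\theta^{(0)}$. Under $\nu$, the variable $Z_0=(u'-u)/\delta$ is standard normal and independent of $\bar u=(u+u')/2$. Take

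$$\mathcal E=\{\delta|Z_0|\le c\Upsilon(\bar u)\}.$$

On this set $\Upsilon(\bar u)\le C\Upsilon(u)$, so Step 2 applies for small $c$. The map $T$ preserves $\nu$ and $\mathcal E$. The new clean design is therefore $(1+k)\nu/(1+\bar k)$, which satisfies A2 and A3. Also, (12) becomes

$$P_1-P_0=\kappa_0I_{\mathcal E^c}\{f(y-u')-f(y-u)\}\,\nu(dx)\,dy.$$

Choose

$$q_0=\frac{dQ_0}{d\nu}=\frac12+\frac{c_\delta\,\delta}{\delta^2+(u-q)^2},$$

where the normalizing constant satisfies $c_\delta\ge c$. The law $P_0$ is then the same for every $\theta'$ at distance $\delta$. By (11) and the Cauchy–Schwarz inequality,

$$\int\frac{\{f(y-u')-f(y-u)\}^2}{f_G(y)}\,dy\le C\delta^2Z_0^2(1+\bar u^2+Z_0^2). \tag{13}$$

Since $P_0\ge(1-\kappa_0)Q_0\otimes G$, it follows that

$$\chi^2(P_1,P_0)\le C(1-\varepsilon)^2\delta^2\int_{\mathcal E^c}\frac{Z_0^2(1+\bar u^2+Z_0^2)}{q_0}\,d\nu.$$

On $\mathcal E^c\cap\{|\bar u-q|\le1\}$ we have $|\bar u-q|\le C\delta|Z_0|$. Given $Z_0$, this event has probability at most $C\delta|Z_0|$, and on it $1/q_0\le C\delta(1+Z_0^2)$. On the rest of $\mathcal E^c$,

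$$1/q_0\le2\le C\delta^2Z_0^2(1+\bar u^2)^2.$$

The integral is thus at most $C\delta^2$. The Kullback–Leibler divergence for the full sample is at most

$$CN(1-\varepsilon)^2\delta^4=CD\delta^4/\rho^2.$$

The sparse Varshamov–Gilbert bound gives $n_0\ge2$ unit vectors $v\perp\theta^{(0)}$, with $\log n_0\ge cD$, that are $(s-1)$-sparse and at mutual distance at least $c$. For each of them take

$$\theta'=(1-\delta^2/2)\theta^{(0)}+\delta(1-\delta^2/4)^{1/2}v.$$

We use the following form of Fano's inequality [22, Theorem 2.5]. Suppose that $n_0+1\ge3$ parameters are $2d$-separated, and that all divergences from the base law are at most $(\log n_0)/16$. Then every estimator errs by at least $d$, with probability at least an absolute constant, under one of these laws. Taking $\delta=c\sqrt\rho$ proves the first bound. Taking the vectors $v$ to be the remaining coordinate vectors gives distinct supports, which proves the remark on selection after Theorem 2.5.

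*Step 4: the length.* Take

$$u'=u+\delta(u-q),\qquad \mathcal E=\{|u-q|\le C\sqrt{\log N}\},\qquad \delta=c(\log N)^{-3/2},\qquad Q_0=\nu.$$

Let $T$ map the first coordinate $u$ to $q+(u-q)/(1+\delta)$ and fix the others. Step 2 applies.

The sets $\mathcal E$ and $T\mathcal E^c$ cover $\mathbb R^p$. Hence the new density of the first coordinate lies between constant multiples of the $N(0,1/4)$ and $N(0,2)$ densities. The other coordinates remain independent standard normal, so A2 and A3 hold.

By (12), the total variation distance for the full sample is at most $mN\nu(\mathcal E^c)\le1/2$. The two slope lengths are $1$ and $1+\delta$. Le Cam's two-point inequality gives the second bound. ∎

**Proof of Theorem 2.4:** *Step 1: the pilot.* We show that

$$\|\hat\vartheta-\vartheta\|+\rho'\le c\quad\Longrightarrow\quad\|\gamma^{(0)}-\gamma\|\le r_0/2. \tag{14}$$

Fix $\eta_1<1/(2K)$. Let $\mathcal S=\{L\le\hat\theta^{\mathrm T}x_1\le L+1\}$. By A2, its clean probability $\varpi$ is bounded below in terms of $L$ and $K$. On $\mathcal S$,

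$$\big|y_1-L\|\beta\|\big|\le2K+K|(\hat\theta-\theta)^{\mathrm T}x_1|+|e_1|.$$

Also $\mathbb P(|(\hat\theta-\theta)^{\mathrm T}x_1|>1\mid\mathcal S)\le C\|\hat\theta-\theta\|^2/\varpi$. Choose $L$ large using A1, and then $c$ small. The clean data then satisfy

$$\mathbb P\big(\big|y_1/L-\|\beta\|\big|\ge\eta_1\mid\mathcal S\big)\le0.05,\qquad \mathbb P(y_1>L\eta_1)\le0.05.$$

By Lemma 2.1, uniformly in $u$,

$$\Big|\frac{\hat\Gamma(u)}{\kappa\varpi}-\{\mathbb P(y_1>Lu\mid\mathcal S)-\mathbb P(y_1>Lu)\}\Big|\le\frac{3\rho'}{\varpi}\le0.1.$$

So $\hat\Gamma(u)/(\kappa\varpi)$ is within $0.2$ of one on $[\eta_1,\|\beta\|-\eta_1]$, an interval that contains $1/(2K)$. It is within $0.2$ of zero for $u\ge\|\beta\|+\eta_1$. Hence $|\hat\lambda-\|\beta\||\le\eta_1$. Since $\gamma=(\hat q,0)+\|\beta\|\vartheta$, a small $\eta_1$ gives (14).

*Step 2: the upper bound.* By (10) and (14), $\gamma$ is feasible in (4), and $r=\|\hat\gamma-\gamma\|\le r_0$. Note that

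$$g_j(b)=\int\{\tau-I(t\le z_j^{\mathrm T}b)\}\,dG_j(t).$$

Thus $I_HW_b$ is a mixture of bounded linear combinations of the indicators that define $\Delta$. Also $|\hat W_b-W_b|\le2\Delta$. Lemma 2.1 now gives

$$\big|P_N[I_H\hat W_b]-\kappa\,\mathbb E[I_HW_b]\big|\le C\Delta$$

for all $H$ and all feasible $b$. Since $\mathbb E(W_\gamma\mid X)=0$, the minimizer satisfies $\sup_H|\mathbb E[I_HW_{\hat\gamma}]|\le C\rho'$.

Suppose $r>0$, and put $b=\hat\gamma$ and $d_j=z_j^{\mathrm T}(\gamma-b)$. The truncation of $d_1$ at $\pm C_2r$ is

$$\bar d_1=\int_0^{C_2r}\{I(d_1>t)-I(d_1<-t)\}\,dt.$$

Each region in (6) is an intersection of four half-spaces, so $|\mathbb E[\omega_bW_b\bar d_1]|\le CC_2r\rho'$. Further,

$$|d_1-\bar d_1|\le d_1^2/(C_2r),\qquad |\mathbb E(W_b\mid X)|\le K(|d_1|+|d_2|).$$

Lemma 2.2 and A2 therefore give $cr^2\le CC_2r\rho'+Cr^2/C_2$. A large $C_2$ yields $r\le C\rho'$, and (7) proves (a).

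*Step 3: the lower bound.* Use the notation of the preceding proof. For a unit vector $\theta$, put $F_\theta=\nu(dx)f(y-x^{\mathrm T}\theta)\,dy$. The law

$$(1-\varepsilon)F_\theta^{\otimes m}+\varepsilon(\nu\otimes G)^{\otimes m}$$

is allowed by (S). By (11), the density of $F_\theta$ with respect to $\nu\otimes G$ has $L_2$ norm at most $C$. By (13), the densities for $\theta'$ and $\theta^{(0)}$ are within $C\delta$ in that norm. Telescoping the $m$-fold product bounds the $\chi^2$ divergence for one subject by $C(1-\varepsilon)^2\delta^2/\varepsilon$. The same packings and Fano's inequality, with $\delta=c\rho$, prove (b) and the corresponding remark on selection. ∎

**Proof of Theorem 2.5:** We use the standard regret bound for mirror ascent with a squared $\ell_a$-norm regularizer, $a=1+1/\log(p+1)$ [23, Section 2]. On a convex set of $\ell_1$ diameter at most $d$, for any vectors with $\|\Psi_i\|_\infty\le\Psi_{\max}$, its iterates satisfy

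$$\sum_{i=1}^n\Psi_i^{\mathrm T}(b-b_i)\le Cd\,\Psi_{\max}\sqrt{n\log(p+1)}$$

for every $b$ in the set. Each of the $O(\log N)$ events used below can be given probability at least $1-N^{-3}$. One of them is the Dvoretzky–Kiefer–Wolfowitz bound $\max_j\|\hat G_j-G_j\|_\infty\le C\sqrt{\ell/n}$.

*One stage.* Let the target $b^\star$ be $\vartheta$ in Step 1 and $\gamma$ in Step 2. Suppose that $b^\star\in\mathcal K$ and $\|b'-b^\star\|\le r$. Both slopes are $s$-sparse, so $b^\star$ is feasible. The feasible set has $\ell_1$ diameter at most $d=C\sqrt s\,r$.

The regret bound and Azuma's inequality give

$$\frac1n\sum_iP\big[\phi_{b_i}z^{\circ\mathrm T}(b^\star-b_i)\big]\le Cd\ell/\sqrt n.$$

Replacing $\hat W$ by $W$ and applying Lemma 2.1 turns $P$ into $\kappa\mathbb E$, with an error of the same order. Removing the truncation under the clean law costs at most $Cd/N$, by A2. Therefore

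$$\frac1n\sum_i\mathbb E\big[\phi_{b_i}z_1^{\mathrm T}(b^\star-b_i)\big]\le Cr\bar\rho, \tag{15}$$

with $W$ in place of $\hat W$ in Step 2.

*The set $\mathcal K_1$.* Put $\chi=\mathbb E[\xi x_1]$. Then $\|\chi\|\le C$. By (9),

$$\chi^{\mathrm T}\theta=\mathbb E[\mu\zeta]-\vartheta_0\{\tau-G_1(\hat q)\}\ge c.$$

Hoeffding's inequality and Lemma 2.1 give $\|\hat\chi-\kappa\chi\|_\infty\le C\ell/\sqrt n$. Hence $|(\hat\chi-\kappa\chi)^{\mathrm T}v|\le C\kappa\bar\rho$ on $\mathcal B$, and both $\hat\chi^{\mathrm T}\theta$ and $\max_{\mathcal B}\hat\chi^{\mathrm T}v$ are of order $\kappa$. With suitable constants in its definition, $\mathcal K_1$ thus contains $\vartheta$, and every $b\in\mathcal K_1$ has $\chi^{\mathrm T}b_*\ge c$. Writing $\bar b=b/\|b_*\|=(\bar b_0,v)$, we obtain

$$c\le\|b_*\|\le1,\qquad |\bar b_0|\le C,\qquad \|v+\theta\|\ge c. \tag{16}$$

*Step 1 of the algorithm.* For small $\bar\rho$, all bandwidths satisfy $h\le1$. On the band $|z_1^{\mathrm T}b|\le h$, (9) gives

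$$\mu(\zeta-z_1^{\mathrm T}b)\ge|\mu|(|\zeta|-h)\ge c\min(1,\zeta^2)-Ch^2.$$

Write $\theta=v\cos\varphi+w\sin\varphi$, with $w$ a unit vector orthogonal to $v$. Then

$$\zeta=z_1^{\mathrm T}\bar b\cos\varphi+a_0+w^{\mathrm T}x_1\sin\varphi,\qquad a_0=\vartheta_0-\bar b_0\cos\varphi.$$

The first term is at most $Ch$ in absolute value on the band, and the band has probability at most $Ch$. Integrate the positive term over $\{|z_1^{\mathrm T}\bar b|\le h,\ |w^{\mathrm T}x_1|\le1\}$ and use A2. This gives

$$\mathbb E[\phi_bz_1^{\mathrm T}(\vartheta-b)]\ge ch(a_0^2+\sin^2\varphi)-Ch^3\ge ch\|\bar b-\vartheta\|^2-Ch^3,$$

where the last step uses (16).

Since $h^3=r\bar\rho$, (15) and convexity put the average of the $\bar b_i$ within $Ch$ of $\vartheta$. Pruning at most doubles this distance. The update $r\mapsto C(r\bar\rho)^{1/3}$ therefore preserves $\|b'-\vartheta\|\le r$. Its fixed point is of order $\sqrt{\bar\rho}$, and each stage divides the logarithmic distance to that point by three. As $\bar\rho\ge N^{-1/2}$, $k_0$ stages give $\|\hat\vartheta-\vartheta\|\le C\sqrt{\bar\rho}$.

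*Step 2 of the algorithm.* On the pilot block, (7) gives $\Delta/\kappa\le C\bar\rho$, so (14) holds. Then $\gamma\in\mathcal K$ and all iterates lie within $r_0$ of $\gamma$. Lemma 2.2 does not require sparsity of $b$. Together with (15), it gives

$$n^{-1}\sum_i\|b_i-\gamma\|^2\le Cr\bar\rho.$$

Averaging and pruning justify the update $r\mapsto C(r\bar\rho)^{1/2}$. After $k_0$ stages, $r\le C\bar\rho$. ∎

**Proof of Theorem 2.6:** By Theorem 2.4 or 2.5, $\|\hat\gamma-\gamma\|=o_p(\delta_N)$. Also $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$. Selection is therefore consistent, and we may work in the true model. The remainders below are uniform over $\|b-\gamma\|\le2\delta_N$.

The functions $Z\mapsto G(z_j^{\mathrm T}b)$, with $G$ any distribution function, lie in the closed convex hull of half-space indicators. They form a Donsker class, and bounded Lipschitz combinations preserve this property [21, Theorems 2.10.3 and 2.10.6]. Moreover, $A(Z,\hat g(b))S(b)$ converges to $A_0S(\gamma)$ in $L_2(P)$, in probability. Since $P[A_0S(\gamma)]=0$,

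$$U(b)=P_N[A_0S(\gamma)]+P[A(Z,\hat g(b))S(b)]+o_p(N^{-1/2}).$$

By dominated convergence, the clean subjects contribute $-J(b-\gamma)+o_p(\|b-\gamma\|)$ to the second term. Since $A(Z,\hat g)\hat g=0$, the replaced subjects contribute

$$-(1-\kappa)\int A(Z,\hat g(b))\{\hat g(b)-g(b)\}\,dQ.$$

The processes $\sqrt N(\hat G_j-G_j)$ are bounded in probability and asymptotically equicontinuous. Restrict $Z$ to a compact set of $Q$-mass arbitrarily close to one. We may then replace $A(Z,\hat g(b))$ by $A_0$ and $b$ by $\gamma$, at a cost of $o_p(N^{-1/2})$. Because $A_0g(\gamma)=0$, the resulting integral is

$$\int A_0\hat g(\gamma)\,dQ=P_N\int A_0S(\gamma)\,dQ(Z).$$

Thus

$$U(b)=P_N\psi-J(b-\gamma)+o_p(N^{-1/2}+\|b-\gamma\|).$$

The point $\gamma+J^{-1}P_N\psi$ is feasible with probability tending to one, and $U$ is $o_p(N^{-1/2})$ there. The same bound holds at the minimizer. Hence $\tilde\gamma-\gamma=J^{-1}P_N\psi+o_p(N^{-1/2})$. Since $\psi$ is bounded and centred, (a) follows.

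The function (5) is bounded and Lipschitz in $g$, and it annihilates $g$. Its matrix $J$ is positive semidefinite. If $v^{\mathrm T}Jv=0$, then $\Lambda Zv$ is almost surely parallel to $g(\gamma)$. For $b=\gamma-tv$, this implies $\mathbb E(W_b\mid Z)=o(t)$ as $t\to0$. By dominated convergence, the mean in Lemma 2.2, with $\hat q$ replaced by the true quantile, is $o(t^2)$. Hence $v=0$, and $J$ is nonsingular.

For (b), note that $g(\gamma)\ne0$ almost surely, because $G_1$ is strictly increasing and $z_1^{\mathrm T}\gamma$ has a density. Write $\Pi=\Pi(g(\gamma))$. Direct calculation gives $\Pi V\Pi=\Pi$ and $A_0V\Pi=A_0$. Therefore $\psi_*=Z^{\mathrm T}\Lambda\Pi S(\gamma)$ satisfies

$$\mathbb E[\psi_*\psi_*^{\mathrm T}]=\mathcal I,\qquad \mathbb E[\psi\psi_*^{\mathrm T}]=J.$$

The matrix $\mathcal I$ is nonsingular by the preceding argument. The covariance of $J^{-1}\psi-\mathcal I^{-1}\psi_*$ equals

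$$J^{-1}\mathbb E[\psi\psi^{\mathrm T}]J^{-\mathrm T}-\mathcal I^{-1},$$

so this matrix is positive semidefinite. For (5), dominated convergence shows that both $J$ and $\mathbb E[\psi\psi^{\mathrm T}]$ tend to $\mathcal I$ as $w\uparrow1$ and $\eta_0\downarrow0$. ∎
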